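# A Short Dynamic Regret Analysis of Online Compressed Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Shi, Xu, Cao and Chen state dynamic regret bounds for Online Compressed Gradient Tracking (OCGT) under bandit feedback and under stochastic gradient feedback. Their analysis couples five error recursions through a $5\times5$ matrix. We replace it with one energy inequality that covers both kinds of feedback. The stochastic gradient bound follows for every contractive compressor. The bandit bound follows for unbiased compressors, for Rand-$k$, for compressors with small bias, and for every contractive compressor after a constant rescaling of the losses. We do not prove the bandit bound for arbitrary biased compressors without rescaling, because that statement is false. We give a quadratic example in which the claimed bound stays finite while the regret is unbounded for every small stepsize.

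**Index Terms:** distributed online optimization, gradient tracking, compression bias, dynamic regret, Lyapunov function.

## I. Introduction

In distributed online optimization, a network of agents follows the minimizer of a changing sum of private losses. Messages are often compressed, and gradients often have to be estimated. The OCGT method of Zhu et al. [1] is designed for this setting. Its main guarantee, [1, Theorem 1], bounds the dynamic regret under bandit feedback. The companion result [1, Theorem 2] treats stochastic gradients.

Gradient tracking is commonly analyzed through a linear system of error inequalities [2] or a small-gain argument [3]. Liao et al. [4] extended the first approach to compressed communication, using five errors and separate stepsizes for consensus and descent. The analysis in [1] follows their scheme. Recent work on compressed online optimization [5], [6] studies other algorithms.

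A second approach uses Lyapunov functions. Bin et al. [7] subtract the local gradient from the tracker, which removes gradient differences from the dynamics. In these coordinates, Carnevale et al. [8] prove stability of continuous-time gradient tracking with a quadratic Lyapunov function and treat inexact communication as a perturbation. Their local costs are static and strongly convex. This is the work closest to our proof, and we take from it both the strategy and the type of Lyapunov function. We also use the primal–dual view and sequence norms from [3], and the restricted strong convexity idea of EXTRA [9].

Biased compression is known to interact badly with gradient noise. Fatkhullin et al. [10] prove nonconvergence of an idealized stochastic version of the error feedback method EF21. Our counterexample has a related mechanism, but it concerns OCGT itself, and its noise grows with the error.

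**Table I. Comparison of analyses.**

| Reference | Setting | Argument |
|---|---|---|
| [4] | Static, compressed, exact gradients | Five recursions and a spectral radius bound |
| [8] | Static, continuous time | Quadratic Lyapunov function |
| [1] | Online, compressed, two oracles | Seven auxiliary lemmas and a $5\times5$ determinant per oracle |
| This paper | As in [1] | One energy inequality for both oracles |

The contributions are as follows.

- We give one short proof of both regret bounds, with explicit dependence on the stepsize. It uses no result from [1].
- We show that compression bias matters in only one term of the proof, and give an explicit condition that controls this term.
- We prove that [1, Theorem 1] fails without an additional condition.

Section II fixes the model, Section III states the bounds, Section IV gives the counterexample, and Section V concludes. The main proofs are in the Appendix.

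*Notation.* Local vectors are stacked as the rows of $n\times m$ matrices, and $\nabla F_t(X)$ has rows $\nabla f_{i,t}(x_i)^\top$. Matrices and pairs of matrices carry the Frobenius inner product and norm. We write $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$. On a pair, $\Pi$ acts componentwise.

## II. Preliminaries

### A. Problem Formulation

Agent $i\in\{1,\dots,n\}$ has losses $f_{i,t}:\mathbb R^m\to\mathbb R$, fixed in advance. The average $f_t=\frac1n\sum_i f_{i,t}$ has minimizer $x_t^\star$, and $X_t^\star=\mathbf 1x_t^{\star\top}$.

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, and its graph is connected.

Put $A=I-W$, with pseudoinverse $A^\dagger$, and fix $\lambda>0$ such that $A-\lambda\Pi$ is positive semidefinite.

**Assumption 2.** Each $f_{i,t}$ is convex and $L$-smooth, and each $f_t$ is $\mu$-strongly convex.

Local convexity is part of the problem formulation in [1, Section II-A].

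**Assumption 3.** $\frac1n\sum_i\|\nabla f_{i,t}(x_t^\star)\|^2\le\bar\sigma_t^2$.

**Definition 1 (Dynamic Regret).** With $\bar x_t=\frac1n\sum_i x_{i,t}$,
$$R_T=\sum_{t=1}^T\big(\mathbb E f_t(\bar x_t)-f_t(x_t^\star)\big).$$

The variation of the problem is measured by
$$\mathbf p_t=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|,\qquad \mathbf v_t=\|x_{t+1}^\star-x_t^\star\|.$$

### B. Compression Methods

**Assumption 4.** The compressor uses fresh randomness at each call, and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$ for some $\omega\in[0,1)$.

The value $\omega=1$ is nominally allowed in [1], but the proofs there need $\omega<1$. It must be excluded because it permits $\mathcal C\equiv0$, which transmits nothing.

The *bias* of $\mathcal C$ is the least $\beta$ such that $\|\mathbb E\,\mathcal C(x)-x\|\le\beta\|x\|$ for all $x$. Always $\beta\le\sqrt\omega$. Unbiased compressors, such as the stochastic quantizer, have $\beta=0$.

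### C. Random Gradient-Free Optimization

Under bandit feedback, agent $i$ uses the Gaussian estimator of [11], with smoothing parameter $v_t>0$:
$$G_{i,t}=\frac{f_{i,t}(x_{i,t}+v_tu_{i,t})-f_{i,t}(x_{i,t})}{v_t}\,u_{i,t},\qquad u_{i,t}\sim\mathcal N(0,I_m).\tag{1}$$

## III. Online Compressed Gradient Tracking

### A. Algorithm Description

OCGT keeps decisions $X_t$, trackers $Y_t$ and reference points $H_t^x,H_t^y$. Define the residuals and their rowwise compression errors by
$$b_t^x=X_t-H_t^x,\qquad b_t^y=Y_t-H_t^y,\qquad E_t^\bullet=\mathcal C(b_t^\bullet)-b_t^\bullet\quad(\bullet\in\{x,y\}).$$
For $\eta,\alpha_x,\alpha_y\in(0,1)$, Algorithms 1 and 2 of [1] read
$$\begin{aligned}
X_{t+1}&=X_t-\eta A(X_t+E_t^x)-\eta Y_t,\\
Y_{t+1}&=Y_t-\eta A(Y_t+E_t^y)+G_{t+1}-G_t,\\
H_{t+1}^\bullet&=H_t^\bullet+\alpha_\bullet\,\mathcal C(b_t^\bullet).
\end{aligned}\tag{2}$$
In **OCGT-BF**, $G_t$ is given by (1). In **OCSGT**, its rows are stochastic gradients. We take the standard initialization $Y_0=G_0$. It gives the identity $JY_t=JG_t$, on which [1] also relies.

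Let $\mathcal F_t$ contain all randomness preceding the oracle call at time $t$. Both $X_t$ and $Y_t-G_t$ are $\mathcal F_t$-measurable. The initial error of [1] is
$$\mathrm U_0=\mathbb E\big(\|\Pi X_0\|^2,\ \|\Pi Y_0\|^2,\ \|\bar x_0-x_0^\star\|^2,\ \|b_0^x\|^2,\ \|b_0^y\|^2\big).$$

### B. Dynamic Regret Analysis

Write $e_t=X_t-X_t^\star$ and $N_t=G_t-\nabla F_t(X_t)$. The oracle enters the proof only through bounds of the form
$$\|\mathbb E[N_t\mid\mathcal F_t]\|^2\le ns_t^2,\qquad \mathbb E[\|N_t\|^2\mid\mathcal F_t]\le\vartheta^2\|e_t\|^2+ns_t^2.\tag{3}$$

**Lemma 1.** Under Assumptions 2 and 3, estimator (1) satisfies (3) with
$$\vartheta=2L\sqrt{m+1},\qquad s_t^2=\tfrac12L^2(m+4)^3v_t^2+4(m+1)\bar\sigma_t^2.$$

*Proof.* Condition on $\mathcal F_t$, and put $g=\nabla f_{i,t}(x_{i,t})$ and $u=u_{i,t}$. By smoothness, $G_{i,t}=\langle g,u\rangle u+\zeta$ with $\|\zeta\|\le\frac12Lv_t\|u\|^3$. The first term has mean $g$ and variance $(m+1)\|g\|^2$. Since $\mathbb E\|u\|^6=m(m+2)(m+4)$, the squared bias is at most $\mathbb E\|\zeta\|^2\le\frac14L^2(m+4)^3v_t^2$. Moreover,
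$$\mathbb E\|G_{i,t}-g\|^2\le2(m+1)\|g\|^2+2\mathbb E\|\zeta\|^2.$$
Insert $\|g\|^2\le2L^2\|x_{i,t}-x_t^\star\|^2+2\|\nabla f_{i,t}(x_t^\star)\|^2$ and sum over $i$. ∎

Define three constants, none depending on $\eta$:
$$a=\min\{\alpha_x,\alpha_y\}(1-\sqrt\omega),\qquad c=\frac{\mu^2}{L+4L^2/\lambda},\qquad \varepsilon=\min\Big\{1,\frac{c\lambda}{2L^2}\Big\}.$$
The energy of a pair of matrices $z=(e,r)$ is
$$\|z\|_*^2=\|e\|^2+\|r-e\|^2+\varepsilon\|r\|^2,$$
with associated inner product $\langle\cdot,\cdot\rangle_*$. It lies between $\frac13\|z\|^2$ and $3\|z\|^2$. The next lemma says that the noiseless, uncompressed dynamics dissipate this energy.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $z=(e,r)$ satisfy $Jr=Je$. Put $D=\nabla F_t(X_t^\star+e)-\nabla F_t(X_t^\star)$ and $\Phi=(Ae+Ar+D,\ Ar+D)$. Then
$$2\langle z,\Phi\rangle_*\ge c\|e\|^2+\varepsilon\lambda\|\Pi z\|^2.$$

*Proof.* See the Appendix.

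**Theorem 1 (Bandit Feedback).** Let Assumptions 1–4 hold, take $\vartheta$ and $s_t$ from Lemma 1, and suppose that
$$9\beta\vartheta\le a\sqrt{c\varepsilon\lambda}.\tag{4}$$
There are $\eta^\star,K>0$, depending only on $n,m,L,\mu,\lambda,\omega,\alpha_x,\alpha_y$, such that for all $\eta\in(0,\eta^\star]$ and $T\ge1$, OCGT-BF satisfies
$$R_T\le K\left(\frac{\|\mathrm U_0\|+s_0^2}{\eta}+\frac1{\eta^2}\sum_{t=0}^{T-1}(\mathbf p_t^2+\mathbf v_t^2)+\sum_{t=0}^{T-1}s_t^2\right).\tag{5}$$

*Proof.* See the Appendix.

Condition (4) is automatic for unbiased compressors. Two further cases are covered.

**Corollary 1.** Let Assumptions 1–4 hold.

1. If $\mathbb E\,\mathcal C(x)=\theta x$ for a constant $\theta$, as for Rand-$k$, then Theorem 1 holds without (4).
2. For any compressor, including Top-$k$, Theorem 1 applies to OCGT-BF run on the losses $\gamma f_{i,t}$, provided $0<\gamma\le1$ and $81\gamma\beta^2\vartheta^2\le a^2c\varepsilon\lambda$. The regret for the original losses is $1/\gamma$ times that for the rescaled ones.

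*Proof.* See the Appendix.

For stochastic gradients, the bias of the compressor is unrestricted.

**Assumption 5.** Given $\mathcal F_t$, each $G_{i,t}$ has mean $\nabla f_{i,t}(x_{i,t})$ and variance at most $\hat\sigma_t^2$.

**Theorem 2 (Stochastic Gradients).** Under Assumptions 1, 2, 4 and 5, the conclusion of Theorem 1 holds for OCSGT with $s_t=\hat\sigma_t$.

*Proof.* See the Appendix.

*Remark 1.* The bounds in [1] consist of an unspecified prefactor, depending on $\eta$, times a weighted sum of the terms in (5). The weights $C_p,C_v,C_d$ and their stochastic counterparts are at least one. In the bandit case, $s_t^2\le M_Lv_t^2+4(m+4)\bar\sigma_t^2$, with $M_L$ as in [1]. Hence (5) gives the inequalities of [1, Theorems 1 and 2] with prefactor $2K/\eta^2$.

*Remark 2.* The matrix argument of [1] cannot simply be shortened. In its notation, $w_1\ge1$ and, for $n\ge2$, $w_2=1-\rho_\eta^2\le4\eta$. The $(2,2)$ entry of the nonnegative matrix $G(\eta)$ therefore exceeds $16(m+4)\eta^2/w_2^2\ge5$. So does its spectral radius, contrary to [1, Lemma 3]. Consensus and descent share one stepsize, and decreasing it does not weaken their coupling. Lemma 2 uses local convexity to give that coupling a favorable sign.

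## IV. A Counterexample

Condition (4) cannot be deleted from Theorem 1, however small $\omega>0$ is. Fix $\omega,\alpha_x,\alpha_y\in(0,1)$ and an integer $L\ge80/\sqrt\omega$. Take
$$m=1,\qquad n=L^2,\qquad W=J,\qquad \mathcal C(x)=x+\sqrt\omega\,|x|,$$
$$f_{1,t}(x)=\tfrac L2x^2,\qquad f_{i,t}=0\quad(i\ge2),$$
with $v_t=1/(t+1)$, $X_0=H_0^x=\mathbf 1$ and $H_0^y=0$.

Assumptions 1–4 hold, $\mathbf p_t=\mathbf v_t=\bar\sigma_t=0$, and $\sum_tv_t^2<\infty$. Thus [1, Theorem 1] asserts that $\sup_TR_T<\infty$ for all small $\eta$.

**Proposition 1.** In this example, OCGT-BF has $\sup_TR_T=\infty$ for every sufficiently small $\eta>0$.

*Proof.* See the Appendix.

The noise in (1) is proportional to $|x_{1,t}|$. The compressor turns this noise into a drift of the tracker, which pushes $x_{1,t}$ further from the optimum. The drift and the restoring force are both of order $\eta$, so a smaller stepsize does not help.

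## V. Conclusions

One energy inequality gives the dynamic regret bounds of OCGT for both oracles. The stochastic gradient bound holds for all contractive compressors. The bandit bound needs an additional hypothesis, for which (4) or either case of Corollary 1 suffices. We do not claim that (4) is sharp, and we leave open whether the bandit bound always holds for Top-$k$ without rescaling.

## Appendix

### Proof of Lemma 2

A convex $L$-smooth function $\phi$ satisfies
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$$
by [12, Theorem 2.1.5]. Hence $\|D\|^2\le L\langle e,D\rangle$. Strong convexity of $f_t$ and $J\nabla F_t(X_t^\star)=0$ give
$$\mu\|Je\|\le\|J\nabla F_t(X_t^\star+Je)\|\le\|D\|+L\|\Pi e\|.$$
Since $\mu\le L$, we get $\mu\|e\|\le\|D\|+2L\|\Pi e\|$. By Cauchy–Schwarz,
$$c\|e\|^2\le\|D\|^2/L+\lambda\|\Pi e\|^2\le\langle e,D\rangle+\langle e,Ae\rangle.\tag{6}$$

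In $\langle z,\Phi\rangle_*$ the terms $\langle e,Ar\rangle$ cancel, leaving
$$\begin{aligned}
\langle z,\Phi\rangle_*&=2\langle e,Ae\rangle+(1+\varepsilon)\langle e,D\rangle+\varepsilon\langle r,Ar\rangle+\varepsilon\langle r-e,D\rangle\\
&\ge c\|e\|^2+\varepsilon\lambda\|\Pi z\|^2-\sqrt2\,\varepsilon L\|\Pi z\|\|e\|.
\end{aligned}$$
Here we used (6), $\varepsilon\le1$, $\langle e,D\rangle\ge0$ and $r-e=\Pi(r-e)$. Since $\sqrt2\,\varepsilon L\le\sqrt{c\varepsilon\lambda}$, the subtracted term is at most half the sum of the other two. ∎

### Proof of Theorems 1 and 2

Both theorems are cases of (3) and (4), with $\vartheta=0$ in Theorem 2. Constants in $O(\cdot)$ depend only on the parameters listed in Theorem 1, and never on $\eta$ or $T$. For a random sequence $\xi$, put
$$\|\xi\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|\xi_t\|^2,\qquad \Delta\xi_t=\xi_t-\xi_{t-1},\qquad\Delta\xi_0=0.$$
Let $B^2$ be the bracket in (5), which we may assume finite.

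**Step 1: Change of variables.** Let $z_t=(e_t,r_t)$, where
$$r_t=Je_t+A^\dagger\big(Y_t-G_t+\nabla F_t(X_t^\star)\big).$$
Then $z_t$ is $\mathcal F_t$-measurable and $Jr_t=Je_t$. Define $D_t$ and $\Phi_t$ as in Lemma 2. The argument of $A^\dagger$ has zero column sums, so
$$Y_t=Ar_t+D_t+N_t.\tag{7}$$
Since $A^\dagger A=\Pi$, the updates (2) become
$$z_{t+1}=z_t-\eta(\Phi_t+P_t)+\delta_t,\qquad P_t=(N_t+AE_t^x,\ N_t+\Pi E_t^y),\tag{8}$$
where
$$\delta_t=\Big(X_t^\star-X_{t+1}^\star,\ \ X_t^\star-X_{t+1}^\star+A^\dagger\big[\nabla F_{t+1}(X_{t+1}^\star)-\nabla F_t(X_t^\star)\big]\Big).$$
We have $\|\delta_t\|=O(\mathbf p_t+\mathbf v_t)$, so $\|\delta\|_T=O(\eta B)$. By (7), $r_0=Je_0+A^\dagger(\Pi Y_0-D_0-N_0)$. Therefore
$$\mathbb E\|z_0\|^2=O(\|\mathrm U_0\|+s_0^2)=O(\eta B^2).$$

We will bound the single quantity
$$S=\|z\|_T+\|b^x\|_T+\|b^y\|_T+B,$$
which is finite by induction on $t$. Our assumptions give
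$$\|D\|_T\le L\|e\|_T,\qquad\|E^\bullet\|_T\le\sqrt\omega\,\|b^\bullet\|_T,\qquad\|N\|_T\le\vartheta\|e\|_T+\sqrt nB.$$
Hence $\|Y\|_T$, $\|\Phi\|_T$ and $\|P\|_T$ are all $O(S)$.

**Step 2: Compression errors.** By (2),
$$b_{t+1}^x=(1-\alpha_x)b_t^x-\alpha_xE_t^x+\Delta X_{t+1},$$
and likewise for $y$. The triangle inequality for $\|\cdot\|_T$ gives
$$a\|b^x\|_T\le B+\|\Delta X\|_T,\qquad a\|b^y\|_T\le B+\|\Delta Y\|_T.$$
Also by (2), $\|\Delta X\|_T=O(\eta S)$ and $\|\Delta(Y-G)\|_T=O(\eta S)$. Finally, for $t\ge1$,
$$\|\Delta G_t\|\le L\|\Delta X_t\|+\sqrt n\,\mathbf p_{t-1}+\|N_t\|+\|N_{t-1}\|.$$
Together these yield
$$\|b^x\|_T=O(\eta S+B),\qquad \|b^y\|_T\le\frac{2\vartheta}{a}\|e\|_T+O(\eta S+B).\tag{9}$$

**Step 3: Energy balance.** Put $\mathcal D=c\|e\|_T^2+\varepsilon\lambda\|\Pi z\|_T^2$. Sum the identity
$$\|z_{t+1}\|_*^2-\|z_t\|_*^2=2\langle z_t,z_{t+1}-z_t\rangle_*+\|z_{t+1}-z_t\|_*^2$$
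over $t<T$, take expectations, and divide by $\eta$. The initial energy and the terms $\langle z_t,\delta_t\rangle_*$ contribute $O(SB)$. The squared increments contribute $O(\eta S^2)$. Lemma 2 gives
$$\frac{\mathbb E\|z_T\|_*^2}{\eta}+\mathcal D\le-2\sum_{t<T}\mathbb E\langle z_t,P_t\rangle_*+O(\eta S^2+SB).\tag{10}$$

The perturbation $P_t$ has three parts.

- The noise $N_t$ may be replaced by $\mathbb E[N_t\mid\mathcal F_t]$. By (3), it contributes $O(SB)$.
- By (9), the error $E_t^x$ contributes $O(\eta S^2+SB)$.
- The error $E_t^y$ contributes $-2\sum_{t<T}\mathbb E\langle\psi_t,E_t^y\rangle$, where $\psi_t=\Pi((1+\varepsilon)r_t-e_t)$ satisfies $\|\psi_t\|\le\sqrt5\|\Pi z_t\|$.

For the last part, condition on $\mathcal F_t$ and $G_t$. The conditional mean of $E_t^y$ has norm at most $\beta\|b_t^y\|$. By (9), the contribution is at most
$$2\sqrt5\,\beta\|\Pi z\|_T\|b^y\|_T\le\frac{9\beta\vartheta}{a}\|\Pi z\|_T\|e\|_T+O(\eta S^2+SB).$$
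By (4), the first term on the right is at most $\mathcal D/2$. This is the only use of (4). We obtain
$$\mathbb E\|z_T\|^2+\mathcal D=O(\eta S^2+SB).\tag{11}$$

**Step 4: Conclusion.** Since $Jr_t=Je_t$, we have $\|z\|_T^2\le2\|e\|_T^2+\|\Pi z\|_T^2=O(\mathcal D)$. By (9), $S=O(\|z\|_T+\eta S+B)$. Hence (11) gives
$$S^2\le C(\eta S^2+SB)$$
for a constant $C\ge1$ independent of $\eta$ and $T$. For $\eta\le\eta^\star:=1/(2C)$, this forces $S\le2CB$. Smoothness and (11) now give
$$R_T\le\frac L{2n}\sum_{t=1}^T\mathbb E\|e_t\|^2\le\frac L{2n}\big(S^2+\mathbb E\|z_T\|^2\big)=O(B^2).\qquad∎$$

### Proof of Corollary 1

*Part 1.* Only the contribution of $E^y$ in Step 3 changes. Jensen's inequality gives $\theta\ge1-\sqrt\omega$. With $H_t=H_t^y$,
$$E_t^y=\big(\theta^{-1}\mathcal C(b_t^y)-b_t^y\big)+\frac{1-\theta^{-1}}{\alpha_y}(H_{t+1}-H_t).$$
The first term has conditional mean zero. For the second, sum by parts:
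$$\sum_{t<T}\langle\psi_t,H_{t+1}-H_t\rangle=\langle\psi_T,H_T\rangle-\langle\psi_0,H_0\rangle-\sum_{t<T}\langle\psi_{t+1}-\psi_t,H_{t+1}\rangle.$$
From $H_t=Y_t-b_t^y$ for $t<T$ and the update for $H_T$, we get $\sum_{t\le T}\mathbb E\|H_t\|^2=O(S^2)$. By Step 1 and Young's inequality, the contribution of $E^y$ is at most $\mathbb E\|z_T\|_*^2/(2\eta)+O(\eta S^2+SB)$. The left side of (10) absorbs the first term, so (11) still holds.

*Part 2.* Replacing $(L,\mu)$ by $(\gamma L,\gamma\mu)$ multiplies $\vartheta$ by $\gamma$. It multiplies $c$ by at least $\gamma$ and does not decrease $\varepsilon$. Thus (4) holds for the rescaled losses. ∎

### Proof of Proposition 1

Write $x_t=x_{1,t}$, $u_t=u_{1,t}$ and $Z_t=Y_t-G_t$. The only nonzero entry of $G_t$ is
$$g_t=Lx_tu_t^2+\tfrac L2v_tu_t^3.$$
Since $A=\Pi$, the updates are
$$Z_{t+1}=(1-\eta)Z_t-\eta\Pi(G_t+E_t^y),\qquad X_{t+1}=X_t-\eta(\Pi X_t+\Pi E_t^x+Z_t+G_t).\tag{12}$$

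Suppose that $R_T=\frac1{2L}\sum_{t=1}^T\mathbb E\bar x_t^2$ is bounded in $T$. We have $\bar x_{t+1}=\bar x_t-\eta g_t/n$ and $\operatorname{Var}(g_t\mid\mathcal F_t)\ge2L^2x_t^2$. Hence $\mathbb Ex_t^2$ is bounded in $t$. Put $\tau=1/L$ and define
$$\Lambda\xi=\eta\sum_{t\ge0}(1+\eta\tau)^{-t-1}\,\mathbb E\xi_t,\qquad Q=\Lambda|x|<\infty.$$
Then $\Lambda1=L$, $\Lambda g=L\Lambda x$ and $\Lambda|g|=O(Q+1)$. Implied constants are again independent of $\eta$. Shifting the summation index gives two rules.

- (a) If $\xi,d\ge0$, $\xi_0=0$ and $\xi_{t+1}\le(1-\kappa)\xi_t+d_t$ with $0<\kappa\le1$, then $\kappa\Lambda\xi\le\Lambda d$. This also holds when both series are truncated at the same time.
- (b) If $\xi_{t+1}=\xi_t+\eta d_t$ and the series converge absolutely, then $\tau\Lambda\xi=\mathbb E\xi_0+\Lambda d$.

**Step 1: All compression errors except $E_1^y$ are small.** Let
$$\Gamma=\Lambda\big(\|Z\|+\|\Pi X\|+\|E^x\|+\|E^y\|+|g|\big),$$
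at first with all series truncated, so that $\Gamma$ is finite. By (12), the transforms of $\|X_{t+1}-X_t\|$ and $\|Z_{t+1}-Z_t\|$ are $O(\eta\Gamma)$. Put $q_t=Z_t-H_t^y$, so that $b_t^y=q_t+G_t$. Both $b^x$ and $q$ start at zero, and
$$\|b_{t+1}^x\|\le(1-a)\|b_t^x\|+\|\Delta X_{t+1}\|,\qquad |q_{i,t+1}|\le(1-a)|q_{i,t}|+2|G_{i,t}|+|\Delta Z_{i,t+1}|.$$
Rule (a) gives
$$\Lambda\|E^x\|=O(\eta\Gamma),\qquad\Lambda|E_i^y|=O(\eta\Gamma+\Lambda|G_i|).$$
Applied to (12) with $\kappa=\eta$, it also gives
$$\Lambda\|Z\|\le\Lambda(|g|+\|E^y\|),\qquad\Lambda\|\Pi X\|\le\Lambda(\|E^x\|+\|Z\|+|g|).$$
Thus $\Gamma=O(\eta\Gamma+Q+1)$. For small $\eta$ we get $\Gamma=O(Q+1)$, uniformly in the truncation. The full series therefore converge, and
$$\Lambda\|E^x\|+\sum_{i\ge2}\Lambda|E_i^y|=O(\eta(Q+1)).\tag{13}$$

**Step 2: The error $E_1^y$ is large.** For standard Gaussian $u$, the function $\varphi(u)=\exp(-\frac12)-\cos u$ satisfies
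$$|\varphi|\le2,\qquad\mathbb E\varphi=\mathbb E[u^3\varphi]=0,\qquad\mathbb E[u^2\varphi]=\exp(-\tfrac12)>\tfrac12.$$
Since $q_{1,t}$ is $\mathcal F_t$-measurable,
$$\mathbb E\big[|q_{1,t}+g_t|\mid\mathcal F_t\big]\ge\tfrac12\big|\mathbb E[(q_{1,t}+g_t)\varphi(u_t)\mid\mathcal F_t]\big|\ge\tfrac L4|x_t|.$$
As $E_{1,t}^y=\sqrt\omega\,|q_{1,t}+g_t|$ and $L\sqrt\omega\ge80$, we obtain
$$\Lambda E_1^y\ge20Q.\tag{14}$$

**Step 3: Contradiction.** Apply rule (b) to (12) and eliminate $\Lambda Z$. This gives $\Lambda\bar x=L-\Lambda x$ and
$$(1+\tau)^2\,\Pi\Lambda X+\tau\,\Pi\Lambda G=\Pi\Lambda E^y-(1+\tau)\,\Pi\Lambda E^x.$$
The first entry on the left is
$$(1+\tau)^2(2\Lambda x-L)+(1-\tfrac1n)\Lambda x\le9Q-L.$$
By (13) and (14), the first entry on the right is at least $10Q-O(\eta(Q+1))$. Hence $Q+L=O(\eta(Q+1))$, which is impossible for all sufficiently small $\eta$. ∎

## References

[1] L. Zhu, X. Shi, X. Xu, J. Cao, and X. Chen, "Distributed online randomized gradient-free optimization with compressed communication," arXiv:2512.05775, 2025.

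[2] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1245–1260, 2018.

[3] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2597–2633, 2017.

[4] Y. Liao, Z. Li, K. Huang, and S. Pu, "A compressed gradient tracking method for decentralized optimization with linear convergence," arXiv:2205.12623, 2022.

[5] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907, 2026.

[6] H. Zhou, X. Wang, C. Yao, M. Song, and Y. Wan, "Revisiting decentralized online convex optimization with compressed communication," arXiv:2607.01665, 2026.

[7] M. Bin, I. Notarnicola, L. Marconi, and G. Notarstefano, "A system theoretical perspective to gradient-tracking algorithms for distributed quadratic optimization," arXiv:1911.06665, 2019.

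[8] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," arXiv:2203.02210, 2022.

[9] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, no. 2, pp. 944–966, 2015.

[10] I. Fatkhullin, A. Tyurin, and P. Richtárik, "Momentum provably improves error feedback!" in *Proc. NeurIPS*, 2023, arXiv:2305.15155.

[11] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, no. 2, pp. 527–566, 2017.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
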